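\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\mathrm{e}_p}
\newcommand{\Inv}{\mathrm{Inv}}

\begin{document}
\title{Shamir's Secret Sharing over Polynomial-Size Prime Fields Tolerates a Constant Rate of Statistical Leakage at Every Linear Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the statistical leakage model of Gupta and Mahdavifar, an adversary observes every share of a secret through a separate channel, about which only a mutual information bound is known. We study Shamir's scheme in this model, over any prime field and with any evaluation points. Suppose that the number $N$ of users is large and that the threshold exceeds the number of colluding users by at least $\alpha N$, for a fixed $\alpha>0$. We prove that there is $\epsilon=\epsilon(\alpha)>0$ such that independent channels leaking $\epsilon\log_2N$ bits per share give a distinguishing advantage of at most $e^{-\sqrt N}$. The order $\log N$ is optimal. When the field size is polynomial in $N$, it is a constant fraction of each share. Resilience to arbitrary leakage of logarithmically many bits was known for thresholds above one half of the users, and resilience to one bit for all linear thresholds. The result follows from an equidistribution theorem for constant-rate Reed--Solomon codes over prime fields, in boxes whose sides have density $N^{-\Omega(1)}$. The main new tool is a list-recovery bound for rational functions with an unknown denominator of linear degree.
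\end{abstract}

\section{Introduction}
A threshold secret sharing scheme \cite{shamir,blakley} divides a secret among $N$ users so that any $t$ of them can recover it and fewer learn nothing. This guarantee assumes that the adversary sees nothing of the remaining shares. The assumption fails when shares travel over wireless links or are stored on devices with side channels.

Gupta and Mahdavifar \cite{gm} modeled this situation by placing an independent wiretap channel \cite{wyner} on every share. A channel is constrained only by its \emph{leakage rate}, the mutual information that it carries divided by the length of the share. For Shamir's scheme with a general threshold, they bounded the information about the secret by the total information about the shares. For $t=N$ in characteristic $2$, they obtained exponentially decaying bounds for individual bits of the secret, and they suggested looking for such decay at general thresholds. Their model raises a basic question: is there a positive leakage rate at which Shamir's scheme is secure against all channels?

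In characteristic $2$ the answer is negative in general, since one bit per share can reveal the secret \cite{gw}. Over prime fields, Nguyen \cite{nguyen} proved resilience to arbitrary functions with $\Omega(\log N)$ output bits when $t/N$ is a constant above $1/2$. That range excludes the thresholds of honest-majority computation. For every constant $t/N>0$, Zhang, Wang and Kong \cite{zwk} recently proved resilience to one bit per share, which is a vanishing leakage rate.

In this work, we show that Shamir's scheme over every prime field tolerates $\Omega(\log N)$ bits of mutual information per share at every constant $t/N>0$ (Theorem~\ref{thm:main}). The evaluation points are arbitrary. The channels may be noiseless and may be designed with full knowledge of the scheme. Over prime fields of size $N^{O(1)}$, including the smallest one on which the scheme exists, this is a positive leakage rate. Over prime fields of superpolynomial size no positive rate is possible (Remark~\ref{rem:opt}). We do not determine the best rate, and our constants are not explicit.

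The rest of the paper has five sections. Section~\ref{sec:prelim} fixes notation and collects standard tools. Section~\ref{sec:model} describes the model and earlier work, including the parts of our argument that come from it. Section~\ref{sec:bounds} derives the security bounds from an equidistribution theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:conc} lists open questions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Shamir's Secret Sharing Scheme}
Let $p>N$ be prime, let $t\le N$, and let $\gamma_1,\dots,\gamma_N\in\F_p$ be distinct and nonzero. To share a secret $S$ in ShamirSS$(N,t)$, the dealer draws a uniform polynomial $P$ of degree less than $t$ with $P(0)=S$. User $i$ receives $U_i=P(\gamma_i)$.

An \emph{instance} consists of a prime $p$, distinct points $\gamma_i\in\F_p$ indexed by a set $I$ of size $n$, and a dimension $1\le k\le n$. In particular $p\ge k$. In an instance, $P$ denotes a uniform polynomial of degree less than $k$. We write $P_i=P(\gamma_i)$ and $P_J=(P_i)_{i\in J}$, and for functions $h_i:\F_p\to\mathbb C$ we put
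\[
\Lambda(h)=\E\prod_{i\in I}h_i(P_i).
\]
Let $V_J=\prod_{i\in J}(X-\gamma_i)$ and $\omega_i=1/V_{I\setminus\{i\}}(\gamma_i)$. With $\deg0=-\infty$, Reed--Solomon duality says that
\begin{equation}\label{eq:dual}
\sum_{i\in I}c_iQ(\gamma_i)=0\ \text{ whenever }\deg Q<d
\quad\Longleftrightarrow\quad
c_i=\omega_iF(\gamma_i)\ \text{ for some $F$ with }\deg F<n-d.
\end{equation}

We call conditioning on $P_J$, where $|J|<k$, \emph{pinning} $J$. After pinning, $P$ is a fixed polynomial plus $V_JQ$, with $Q$ uniform of degree less than $k-|J|$. The other coordinates thus form an instance with parameters $(n-|J|,k-|J|)$, up to an invertible affine map on each coordinate. These maps preserve all the means and norms used below, so we absorb them into the functions $h_i$.

\subsection{Security Metrics}
Let $\mathbf Z$ be the adversary's view. We use the metrics of Bellare, Tessaro and Vardy \cite{btv}. The mutual information metric $\eta_{\rm MIS}$ is the maximum of $I(S;\mathbf Z)$, in bits, over all distributions of $S$. The distinguishing metric $\eta_{\rm DS}$ is the largest total variation distance between the laws of $\mathbf Z$ under two fixed secrets. The semantic security metric satisfies $\eta_{\rm SS}\le\eta_{\rm DS}$ \cite{btv}.

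\subsection{Polynomial Phases}
Fix an integer $r\ge0$. Throughout, $k$ is sufficiently large in terms of all fixed parameters, and implied constants depend only on $r$. A function is \emph{bounded} if its modulus is at most $1$. Norms on $\F_p$ refer to the uniform probability measure.

Write $\ep(x)=\exp(2\pi\mathrm ix/p)$. A \emph{phase} is a polynomial $\xi\in\F_p[x]$ of degree at most $r$ with $\xi(0)=0$. Put
\[
\widehat h(\xi)=\E_x\,h(x)\ep(-\xi(x)),\qquad \|h\|_{(r)}=\max_\xi|\widehat h(\xi)|.
\]
Weil's bound \cite{ln} gives $|\E_x\ep(\xi(x))|\le r/\sqrt p$ for every nonzero phase.

\begin{lem}\label{lem:bessel}
If $\|h\|_2\le1$ and $\eta\ge k^{-1/5}$, then at most $2\eta^{-2}$ phases satisfy $|\widehat h(\xi)|\ge\eta$.
\end{lem}
\begin{proof}
Suppose there are $m$ of them. For suitable unimodular $\theta_\xi$, Cauchy--Schwarz gives $m^2\eta^2\le\|\sum\theta_\xi\ep(\xi)\|_2^2\le m+m^2r/\sqrt p$. Now use $r/\sqrt p\le\eta^2/2$.
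\end{proof}

The next lemma is a variant of the decompositions of Gowers \cite{gowers} and Peluse \cite{peluse}.

\begin{lem}\label{lem:decomp}
Let $h$ be bounded, $k^{-1/5}\le\eta\le1/2$ and $K\ge1$. Then $h=h^{\rm str}+h^{\rm unf}+h^{\rm sml}$, where
\begin{itemize}
\item $h^{\rm str}=\sum_{\xi\in\mathcal L}a_\xi\ep(\xi)$ with $|\mathcal L|\le2\eta^{-2}$, $\sum|a_\xi|\le1/(2\eta)$ and $\|h^{\rm str}\|_1\le3$;
\item $\|h^{\rm unf}\|_{(r)}\le\eta$, $\|h^{\rm unf}\|_\infty\le K$ and $\|h^{\rm unf}\|_2\le1$;
\item $\|h^{\rm sml}\|_1\le1/K$ and $\|h^{\rm sml}\|_\infty\le1/\eta$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\psi(z)=|z|^2/2$ for $|z|\le K$ and $\psi(z)=K|z|-K^2/2$ otherwise. Choose $h^{\rm str}=\sum_\xi a_\xi\ep(\xi)$ to minimize $\E\,\psi(h-h^{\rm str})+\eta\sum|a_\xi|$. Let $h^{\rm unf}$ be $h-h^{\rm str}$ with its modulus truncated at $K$, and let $h^{\rm sml}$ be the remainder. Comparison with the choice $a=0$ gives
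\[
\tfrac12\|h^{\rm unf}\|_2^2+K\|h^{\rm sml}\|_1+\eta\sum|a_\xi|\le\tfrac12 .
\]
The gradient of $\psi$ is the truncation map. Minimality therefore gives $|\widehat{h^{\rm unf}}(\xi)|\le\eta$ for all $\xi$, with equality when $a_\xi\ne0$. Lemma~\ref{lem:bessel} bounds the number of such $\xi$. The other claims follow from the triangle inequality and $|h^{\rm sml}|\le|h-h^{\rm str}|$.
\end{proof}

\subsection{Combinatorial Tools}
We use four known results. In the first three, all sets are finite nonempty subsets of an abelian group.
\begin{itemize}
\item \textbf{Balog--Szemer\'edi--Gowers} \cite{tv}. Let $K\ge2$. If $a_1-a_2=a_3-a_4$ has at least $|A|^3/K$ solutions in $A$, then some $A'\subseteq A$ has $|A'|\ge K^{-O(1)}|A|$ and $|A'+A'|\le K^{O(1)}|A'|$.
\item \textbf{Pl\"unnecke--Ruzsa} \cite{ruzsa}. If $|A+B_j|\le K_j|A|$ for $j=1,2,3$, then $|B_1+B_2+B_3|\le K_1K_2K_3|A|$.
\item \textbf{Ruzsa's triangle inequality} \cite{tv}. $|D|\,|A-A'|\le|D+A|\,|D+A'|$.
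\item \textbf{Zero patterns} \cite{rbg}. Take $m$ polynomials of degree at most $d$ in $v$ variables over a field. As the point varies, the set of polynomials vanishing at it takes at most $\binom{md+v}{v}$ values.
\end{itemize}

\section{Statistical Leakage Model}\label{sec:model}
\subsection{System Model}
We use the model of \cite{gm} over $\F_p$. Before the dealer acts, the adversary fixes $t'<t$ colluding users and a channel for each honest user. These choices may depend on the field and the evaluation points, and the output alphabets are arbitrary. The adversary sees $\mathbf Z=(Z_1,\dots,Z_N)$, where $Z_i=U_i$ for a colluding user and $Z_i$ is the channel output on input $U_i$ for an honest user. The channels act independently. The leakage rate of an honest user is $I(U_i;Z_i)/\log_2p$.

The $b$-bit \emph{local leakage} model of Benhamouda, Degwekar, Ishai and Rabin \cite{bdir} is the special case in which each honest channel is a function with at most $2^b$ values.

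\subsection{Related Prior Work}
It was conjectured in \cite{bdir} that Shamir's scheme over a prime field resists one-bit local leakage at every constant $t/N$. Fourier methods reached $t/N\ge0.69$ \cite{kk} and then $0.668$ \cite{kasser}. Further progress used the hidden-derivative method for list decoding Reed--Solomon codes, introduced by Brakensiek, Chen, Putterman, Zhang and Zheng \cite{bcpzz} and developed by Jeronimo \cite{jeronimo}. With it, Sun and Wootters \cite{sw} and Nguyen \cite{nguyen} went slightly below $1/2$ for one bit. Nguyen also handled $\Omega(\log N)$ bits, for all functions above $1/2$ and for almost all functions at every constant $t/N$. Attacks at thresholds of order $N/\log p$ are given in \cite{ns}.

The closest work is the proof of the conjecture by Zhang, Wang and Kong \cite{zwk}, and we follow its overall plan. They approximate leakage functions by polynomial phases, and they show that the coefficients of a tuple of phases with a large average are values of rational functions. They then prove an inverse theorem by differencing, testing the leading coefficient under dilations, and cancelling it. Their estimates concern lists of constant size and averages of size $e^{-O(N)}$. Logarithmic leakage requires lists of size $N^{\Omega(1)}$ and averages of size $N^{-\Omega(N)}$. Three new steps reach this scale.
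\begin{itemize}
\item Over fields of polynomial size, the unknown denominators now have linear degree. We extend hidden-derivative interpolation to rational functions, using one family of linear conditions that controls all poles at once (Lemma~\ref{lem:list}).
\item We decompose the functions block by block at different scales. This expands $\Lambda(h)$ into only $e^{\sqrt k}$ terms, with error $k^{-\Omega(k)}$ (Proposition~\ref{prop:expand}).
\item We show that sums of dilates have either very small or polynomially large growth. The gap lets us pass through all dilations in $\F_p^*$ without accumulating a loss (Proposition~\ref{prop:inverse}).
\end{itemize}
No result of \cite{zwk,bcpzz,jeronimo} is used as a black box.

\section{Bounds on Security}\label{sec:bounds}
The security bounds rest on the following statement about Reed--Solomon codes.

\begin{thm}\label{thm:equi}
For every $\alpha\in(0,1]$ there are $\epsilon_1,c>0$ such that the following holds in every instance with $k\ge\alpha n$ and $n$ sufficiently large in terms of $\alpha$. If $1\le M\le n^{\epsilon_1}$ and the functions $f_i:\F_p\to[0,M]$ have mean $1$, then
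\[
|\Lambda(f)-1|\le\exp(-cn/M^2).
\]
\end{thm}

In particular, let $A_i\subseteq\F_p$ be any sets of density at least $n^{-\epsilon_1}$. Then $(1+o(1))\,p^{k-n}\prod_i|A_i|$ polynomials of degree less than $k$ satisfy $P(\gamma_i)\in A_i$ for all $i$. We prove Theorem~\ref{thm:equi} in Section~\ref{sec:proof}, and first deduce the main result.

\begin{thm}\label{thm:main}
For every $\alpha\in(0,1]$ there are $\epsilon,C,N_0>0$ such that the following holds. Consider ShamirSS$(N,t)$ with $N\ge N_0$, any prime $p>N$, any evaluation points, and $t'$ colluding users, where $t-t'\ge\alpha N$. Let $1\le b\le\epsilon\log_2N$, and suppose that
\[
\sum_{i\ {\rm honest}}I(U_i;Z_i)\le bN .
\]
Then
\[
\eta_{\rm SS}\le\eta_{\rm DS}\le\exp(-2^{-Cb}N)\le e^{-\sqrt N},
\qquad
\eta_{\rm MIS}\le\exp(-2^{-Cb}N)\log_2p .
\]
\end{thm}
\begin{proof}
We first give the adversary more information, so that every posterior is either a point mass or has a small density. Put $K=2^{48b/\alpha}$. For an honest user, $U_i$ is uniform, and we let $f_z(x)=p\Pr(U_i=x\mid Z_i=z)$. The variable $\log_2f_{Z_i}(U_i)$ has mean $I(U_i;Z_i)$. Its negative part has mean at most $1$, since $y\log_2(1/y)\le1$. Markov's inequality gives
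\[
\Pr\big(f_{Z_i}(U_i)>K\big)\le\frac{I(U_i;Z_i)+1}{\log_2K}.
\]
Let $H_z=\{x:f_z(x)>K\}$, unless this set has posterior probability above $1/2$, in which case let $H_z=\F_p$. The enhanced channel outputs $Z_i$, says whether $U_i\in H_{Z_i}$, and if so \emph{reveals} $U_i$. The probability of a reveal is at most twice the bound above. Without a reveal, the posterior has density at most $2K$ with respect to the uniform measure.

Let $\nu_s$ be the law of the enhanced view when $S=s$, and let $\nu$ be its law when the shares are independent and uniform. Under $\nu$ the honest reveals are independent, and their expected number is at most $2(b+1)N/\log_2K\le\alpha N/12$. Put $m=\lceil\alpha N/2\rceil$. There are at least $m$ honest reveals with probability at most $(\alpha N/12)^m/m!\le2^{-m}$.

Fix a view with fewer than $m$ honest reveals, and let $J$ consist of the colluding and revealed users. Let $f_i$ be the posterior density of $U_i$ given its own enhanced output. The likelihood ratio of the view is
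\[
\frac{d\nu_s}{d\nu}=\E\Big[\prod_{i}f_i(U_i)\,\Big|\,S=s\Big]=\E\Big[\prod_{i\notin J}f_i(U_i)\,\Big|\,S=s,\ U_J\Big],
\]
because $U_J$ is uniform and $f_i$ is $p$ times a point indicator for $i\in J$. Pinning $J$ and the point $0$ leaves an instance with $n=N-|J|$ and $k=t-1-|J|\ge\alpha N/3$. If $\epsilon$ is small, Theorem~\ref{thm:equi} applies with $\alpha/3$ and $M=2K$. Hence, for some $c'=c'(\alpha)>0$ and every $s$,
\[
d_{\rm TV}(\nu_s,\nu)=\E_\nu\Big(1-\frac{d\nu_s}{d\nu}\Big)_+\le\delta:=\exp(-c'N/K^2)+2^{-m}.
\]
Thus $\eta_{\rm DS}\le2\delta$.

For any distribution of $S$, couple the enhanced view with a sample from $\nu$ that is independent of $S$, so that the two differ with probability at most $\delta$. Conditioning on that sample and on whether they differ gives $I(S;\mathbf Z)\le h_2(\delta)+\delta\log_2p\le3\sqrt\delta\log_2p$, where $h_2$ is the binary entropy. The stated bounds follow by taking $C$ large and then decreasing $\epsilon$ so that $C\epsilon\le1/2$.
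\end{proof}

\begin{cor}\label{cor:rate}
Fix $\alpha\in(0,1]$ and $A>1$. Let $N$ be large, let $p$ be a prime with $N<p\le N^A$, and let $t-t'\ge\alpha N$. If every honest user has leakage rate at most $\epsilon(\alpha)/A$, then $\eta_{\rm SS}$, $\eta_{\rm DS}$ and $\eta_{\rm MIS}$ are all at most $e^{-\sqrt N/2}$.
\end{cor}
\begin{proof}
Take $b=\epsilon\log_2N$ in Theorem~\ref{thm:main}.
\end{proof}

\begin{cor}
For every $\alpha\in(0,1]$ there are $\epsilon,c>0$ such that, for large $N$, every prime $p>N$, $t-t'\ge\alpha N$ and $1\le b\le\epsilon\log_2N$, every $b$-bit local leakage has $\eta_{\rm DS}\le\exp(-c\,4^{-b}N)$.
\end{cor}
\begin{proof}
Reveal a share when the set of inputs with the same output has density below $\alpha2^{-b}/12$. This has probability at most $\alpha/12$. Now repeat the proof of Theorem~\ref{thm:main} with $M=12\cdot2^b/\alpha$.
\end{proof}

\begin{rem}\label{rem:opt}
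The order $\log N$ cannot be improved. An attack with $\log_2t+O(1)$ bits is due to Boudgoust and Simkin (see \cite{nguyen}), and a version for our model is short. Write $S=\sum_{i\le t}\lambda_iU_i$. For $i\le t$, leak $Z_i=\lambda_iU_i+E_i$ with $E_i$ uniform on $\{0,\dots,\lceil p/(4t)\rceil-1\}$. Each channel leaks at most $\log_2(4t)$ bits, and $\sum_iZ_i-S$ lies in $[0,p/4)$. The secrets $0$ and $(p-1)/2$ are therefore perfectly distinguishable. In particular, tolerating a fixed positive leakage rate forces $p\le N^{O(1)}$, so the restriction on $p$ in Corollary~\ref{cor:rate} is necessary.
\end{rem}

\section{Equidistribution of the Shares}\label{sec:proof}
The first two subsections are algebraic. They show that few tuples of phases from short lists can have a large average, up to changes in few coordinates. The next two show, by a joint induction, that these tuples account for all of $\Lambda(h)$. The last one proves Theorem~\ref{thm:equi}.

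\subsection{List Recovery of Rational Functions}
\begin{lem}\label{lem:list}
Put $\epsilon_0=1/(32(r+1))$. In an instance with $n\le(r+1)k$, let $L_i\subseteq\F_p$ have size at most $k^{\epsilon_0}$. Consider the rational functions $z=F/G\in\F_p(X)$ with
\[
\deg G\le k/20,\qquad \deg F\le n-k+k/20 .
\]
At most $\exp(k^{1/3})$ of them satisfy $z(\gamma_i)\in L_i$ for at least $n-k/2$ indices $i$.
\end{lem}

Steps 1 and 3 below are a form of the interpolation of \cite{bcpzz}, with the dimensions counted through integer partitions. Step 4 uses Kopparty's method for solving differential equations \cite{kopparty}. As in \cite{jeronimo}, it uses the agreement conditions to remove the dependence on $p$. Step 2 is what allows unknown denominators.

\begin{proof}
Define the Hasse derivatives by $z(X+T)=\sum_jz^{[j]}(X)T^j$. They act termwise on Laurent expansions, taking $(X-x)^a$ to $\binom aj(X-x)^{a-j}$, and they do not increase the degree of a rational function. Moreover, $G^{j+1}z^{[j]}$ is a polynomial whose coefficients are polynomials in those of $F$ and $G$. For $Q\in\F_p[X,Y_0,Y_1,\dots]$ write $Q[z]=Q(X,z,z^{[1]},\dots)$. Put
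\[
m=\lceil k^{1/4}\rceil,\qquad D=\lceil m\ln(4m)\rceil .
\]

\emph{Step 1: a space of monomials.} Let $\pi(w)$ count the integer partitions of size at most $w$, with $\pi(w)=0$ for $w<0$. Since $\pi$ grows subexponentially, some $W\ge0$ maximizes $\pi(W)e^{-W/m}$. Then
\begin{equation}\label{eq:part}
\pi(W+j)\le e^{j/m}\pi(W)\qquad\text{for all }j\in\mathbb Z .
\end{equation}
Among the partitions of size at most $W$, those with a part larger than $D$ number at most $\sum_{j>D}\pi(W-j)\le me^{-D/m}\pi(W)\le\pi(W)/4$. By conjugation, the same holds for those with more than $D$ parts. For each remaining partition $\lambda$ and each $0\le a<m$, take the monomial $Y_0^aY_\lambda$, where $Y_\lambda=Y_{\lambda_1}Y_{\lambda_2}\cdots$. These monomials have degree at most $D+m\le2D$. Their span $\mathcal M$ has dimension at least $m\pi(W)/2$.

\emph{Step 2: controlling poles.} Substitute a generic simple pole $z=\sum_{a\ge0}A_aT^{a-1}$, with local coordinate $T$, into $Q\in\mathcal M$. The coefficient of $T^{-j}$ involves only monomials $A_0^aA_\lambda$ with $a\le2D$ and $|\lambda|\le W+2D-j$. By \eqref{eq:part}, making these coefficients vanish for all $j>4D$ takes at most
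\[
(2D+1)\sum_{j>2D}\pi(W-j)\le\frac{2D+1}{16m}\,\pi(W)\le\frac{m\pi(W)}4
\]
linear conditions. They define a subspace $\mathcal M'$ of dimension at least $m\pi(W)/4$.

We claim that $G^{4D}Q[F/G]$ is a polynomial for all $Q\in\mathcal M'$ and all $F$ and $G\neq0$. We may take $G$ monic. If $G$ is squarefree over $\overline{\F}_p$, the claim holds by construction. In general, for a large fixed $d$, the expression $G^{4D+d}Q[F/G]$ is a polynomial, and its remainder modulo $G^d$ depends polynomially on the coefficients of $G$. This remainder vanishes on the Zariski-dense set of squarefree monic $G$ of a given degree, so it vanishes identically.

\emph{Step 3: interpolation.} Let $\nu=\lfloor m\ln(mk^{-\epsilon_0})\rfloor$. We seek a nonzero $Q=\sum_{0\le a<5nm}X^aQ_a$ with all $Q_a\in\mathcal M'$. For each $i$ and each $y\in L_i$, we require $Q[z]$ to be divisible by $T^\nu$ when $X=\gamma_i+T$ and $z=y+\sum_{a\ge1}A_aT^a$, with indeterminates $A_a$. The coefficient of $T^j$ involves only monomials $A_\lambda$ with $|\lambda|\le W+j$. The number of conditions is therefore at most
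\[
nk^{\epsilon_0}\sum_{0\le j<\nu}\pi(W+j)\le nk^{\epsilon_0}me^{\nu/m}\pi(W)\le nm^2\pi(W).
\]
There are at least $\frac54nm^2\pi(W)$ unknowns, so $Q$ exists.

Let $z=F/G$ be one of the functions being counted. The polynomial $G^{4D}Q[z]$ has degree at most
\[
5nm+(D+m)(n-k+k/20)+4Dk/20=\big(n-3k/4+o(k)\big)\,m\ln m .
\]
It has at least $(n-k/2)\nu\ge(n-5k/8-o(k))\,m\ln m$ zeros, counted with multiplicity. Hence $Q[z]=0$.

\emph{Step 4: counting solutions.} Put $Q^{(0)}=Q$. As long as $Q^{(a)}$ involves some $Y_j$, let $Q^{(a+1)}$ be its partial derivative in the highest such variable. Since $2D<p$, these polynomials are nonzero, and after at most $2D$ steps only $X$ remains. So each $z$ has an index $a$ with $Q^{(a)}[z]=0\ne Q^{(a+1)}[z]$. Set aside $z=0$. Fix $a$ and the degrees $d_1,d_2$ of the reduced numerator and denominator of $z$. There are $k^{O(1)}$ choices, and $d_1+d_2<n-k/2<p$.

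Choose $x\in\overline{\F}_p$ at which each remaining $z$ is regular and $Q^{(a+1)}[z]$ is nonzero. Write $z=\sum_cz_c(X-x)^c$. Let $Y_j$ be the highest variable of $Q^{(a)}$, and put $\Delta=Q^{(a+1)}(x,z_0,\dots,z_j)\ne0$. For $c\ge1$, the coefficient of $(X-x)^c$ in $Q^{(a)}[z]=0$ expresses $\binom{j+c}{j}\Delta z_{j+c}$ as a sum of terms
\[
\phi(z_0,\dots,z_j)\prod_lz_{j+c_l},\qquad \deg\phi\le2D,\quad 1\le c_l<c,\quad \sum_lc_l\le c .
\]
In each term $\sum_l(2c_l-1)\le2c-2$. By induction, for $j+c<p$, the quantity $\Delta^{2c-1}z_{j+c}$ is a fixed polynomial in $z_0,\dots,z_j$ of degree at most $2D(2c-1)$.

Now consider the linear system $F\equiv zG\pmod{(X-x)^{d_1+d_2+1}}$ in unknown polynomials with $\deg F\le d_1$ and $\deg G\le d_2$. Its solutions are the scalar multiples of the reduced pair. Adding the equation $F(\gamma_i)=yG(\gamma_i)$ gives a square system whose determinant vanishes exactly when $z(\gamma_i)=y$. After clearing powers of $\Delta$, this determinant is a fixed polynomial of degree $k^{O(1)}$ in $z_0,\dots,z_j$. The zero pattern of these polynomials, over all $i$ and $y\in L_i$, specifies more than $d_1+d_2$ values of $z$, and so determines $z$. As $j\le D$, there are at most $k^{O(D)}$ zero patterns. The total count is $k^{O(D)}\le\exp(k^{1/3})$.
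\end{proof}

\subsection{Phases with a Large Average}
\begin{definition}
A \emph{$u$-relation} of an instance is a tuple $R=(R_1,\dots,R_r)$ of rational functions $R_j=F_j/G_j$ with $\deg G_j\le u$ and $\deg F_j\le n-jk+u$. Let $E_R$ be the set of $i$ for which $\gamma_i$ is a pole of some $R_j$. For $i\notin E_R$, define the phase
\[
\xi_i^R(x)=\omega_i\sum_{j=1}^rR_j(\gamma_i)\,x^j .
\]
\end{definition}

Note that $|E_R|\le ru$, and that a linear combination of two $u$-relations is a $2u$-relation.

\begin{lem}\label{lem:invariant}
For a $u$-relation $R$, there is a nonzero polynomial $G_R$ of degree at most $2ru$ that vanishes at $\gamma_i$ exactly when $i\in E_R$ and has the following property. The sum
\[
\Theta_R(P)=\sum_{i\notin E_R}\xi_i^R(P_i)
\]
does not change when a multiple of $G_R$ of degree at most $k-u-2$ is added to $P$.
\end{lem}
\begin{proof}
Let $G_R$ be the square of the product of the reduced denominators, and let $v$ be such a multiple. For each $j$, the product $R_j\cdot((P+v)^j-P^j)$ is a polynomial of degree at most $n-2$ that vanishes on $E_R$. By \eqref{eq:dual}, the sum of its values with weights $\omega_i$ is zero.
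\end{proof}

The next two lemmas give a converse. They are a form of Weyl's inequality over $\F_p[X]$, and correspond to the common-denominator step in \cite{zwk}.

\begin{lem}\label{lem:hankel}
Let $1\le j\le r$, let $u\ge1$ be an integer, and let $k_1,\dots,k_j$ exceed a sufficiently large constant times $u$. Let $\lambda$ be a linear functional on $\F_p[X]$, and let $Q_l$ be independent uniform polynomials of degree less than $k_l$. If $\E\,\ep(\lambda(Q_1\cdots Q_j))\ge p^{-u}$, then there is $G\ne0$ of degree $O(u)$ such that $\lambda(GQ)=0$ whenever $\deg Q<\sum_lk_l-O(u)$.
\end{lem}
\begin{proof}
For $j=1$, take $G=1$. For $j=2$, the average is $p^{-\rm rank}$, where the rank is that of the bilinear form $\lambda(Q_1Q_2)$. So the rank is at most $u$, and the left kernel contains a monic $G$ of degree at most $u$. Suppose that $d$ is the least integer with $\lambda(GX^d)\ne0$; then $d\ge k_2$. If $d\le k_1+k_2-2u-2$, pair the polynomials $GX^{d-k_2+1+a}$ with the polynomials $X^{k_2-1-a'}$, for $0\le a,a'\le u$. This gives a triangular matrix of rank $u+1$, a contradiction. Hence $\lambda(GQ)=0$ whenever $\deg Q<k_1+k_2-2u-1$.

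For $j\ge3$, condition on $Q_3,\dots,Q_j$. With probability at least $p^{-u}-p^{-u-1}\ge p^{-u-1}$, the resulting bilinear form has rank at most $u$, and the previous case supplies a monic $G$. There are fewer than $p^{u+1}$ choices of $G$, so one of them works with probability at least $p^{-2u-2}$. For this $G$, and for $Q$ uniform of degree less than $k_1+k_2-2u-1$, we have $\E\,\ep(\lambda(GQQ_3\cdots Q_j))\ge p^{-2u-2}$. Apply induction to the functional $\lambda(G\,\cdot)$.
\end{proof}

\begin{lem}\label{lem:weyl}
There is $C_1=C_1(r)\ge1$ with the following property. Let $u$ be an integer with $1\le u\le k/C_1$, and let $|J|\le k/2$. Suppose that a bounded function $\Phi$ and phases $\xi_i$ satisfy
\[
\Big|\E\,\Phi(P_J)\prod_{i\notin J}\ep(\xi_i(P_i))\Big|\ge p^{-u}.
\]
Then there is a $C_1u$-relation $R$ such that $i\notin E_R$ and $\xi_i=\xi_i^R$ for all but $C_1u$ indices $i\notin J$.
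\end{lem}
\begin{proof}
Write $\xi_i(x)=\sum_ac_{i,a}x^a$. Call a function of $P$ \emph{$w$-periodic} if, for some $G\ne0$ of degree at most $w$, it is unchanged by adding multiples of $G$ of degree less than $k-w$. The product of a $w$-periodic and a $w'$-periodic function is $(w+w')$-periodic. We construct $R_r,R_{r-1},\dots,R_1$ in turn. Before constructing $R_j$ we will have
\begin{equation}\label{eq:stage}
\Big|\E\,\Phi(P_J)\,\Psi(P)\,\ep\Big(\sum_{i\notin J}\sum_{a\le j}c_{i,a}P_i^a\Big)\Big|\ge p^{-u},
\end{equation}
where $\Phi$ and $\Psi$ are bounded and $\Psi$ is $w$-periodic for an integer $w=O(u)$, with polynomial $G$. Initially $\Psi=1$.

Apply Cauchy--Schwarz along the shifts $V_JGQ_1$ with $\deg Q_1<k-|J|-2w$. This removes $\Phi\Psi$, which is invariant under them. Then apply it $j-1$ more times, along all shifts $Q_2,\dots,Q_j$ of degree less than $k$. We get
\[
\E\,\ep\Big(j!\sum_{i\notin J}c_{i,j}\,(V_JGQ_1\cdots Q_j)(\gamma_i)\Big)\ge p^{-2^ju}.
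\]
By Lemma~\ref{lem:hankel}, some $G'\ne0$ of degree $O(u)$ satisfies $\sum_{i\notin J}c_{i,j}(V_JGG'Q)(\gamma_i)=0$ whenever $\deg Q<jk-|J|-O(u)$. Apply \eqref{eq:dual} on $I\setminus J$, where the weights are $\omega_iV_J(\gamma_i)$. It gives
\[
c_{i,j}\,(GG')(\gamma_i)=\omega_iF(\gamma_i)\quad(i\notin J),\qquad \deg F\le n-jk+O(u).
\]
Set $R_j=F/(GG')$. Then $c_{i,j}=\omega_iR_j(\gamma_i)$ for $i\notin J$, except at the $O(u)$ zeros of $GG'$.

Let $R'$ be the relation with $j$th entry $R_j$ and all other entries zero. The sum $\sum_{i\notin J}c_{i,j}P_i^j$ equals $\Theta_{R'}(P)$, plus a function of $P_J$, plus a function of the values of $P$ at the zeros of $GG'$. The first term is $O(u)$-periodic by Lemma~\ref{lem:invariant}, and so is the third. Absorbing the three terms into $\Phi$ and $\Psi$ gives \eqref{eq:stage} for $j-1$.
\end{proof}

\subsection{Expansion over Relations}
An instance has \emph{level $r$} if $n-k\le rk/4$. It has \emph{strict level $r$} if
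\[
n-k\le\frac r4\Big(1-\frac1{2r+2}\Big)k .
\]
Pinning at most $k/(2r+2)$ coordinates of an instance of strict level $r$ leaves an instance of level $r$.

\begin{definition}
$\Inv(r)$ is the following assertion. For every $\sigma>0$ there is $c>0$ such that, in every instance of level $r$ with $k$ large, bounded functions $h_i$ satisfy $|\Lambda(h)|\le k^{-ck}$ whenever $\|h_i\|_{(r)}\le k^{-\sigma}$ for at least $\sigma k$ indices.
\end{definition}

Put $\beta=1/(100(r+1)^2)$. A set $B\subseteq I$ \emph{separates} a family $\Xi$ of relations if $|B|\le k/(50(r+1))$ and, for all distinct $R,R'\in\Xi$, at least $\beta k/4$ indices $i\in B\setminus(E_R\cup E_{R'})$ have $\xi_i^R\ne\xi_i^{R'}$. Define
\[
h_i^{R,B}=\begin{cases}\widehat{h_i}(\xi_i^R)\,\ep(\xi_i^R)&\text{if }i\in B\setminus E_R,\\ h_i&\text{otherwise.}\end{cases}
\]

\begin{prop}\label{prop:expand}
Assume $\Inv(r)$. For every sufficiently small $\mu>0$ there is $c>0$ such that the following holds in every instance of strict level $r$ with $k$ large. For all bounded $h_i$, there is a family $\Xi$ of $\mu k$-relations with $0\in\Xi$ and $|\Xi|\le e^{\sqrt k}$ such that
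\begin{equation}\label{eq:expand}
\Big|\Lambda(h)-\sum_{R\in\Xi}\Lambda(h^{R,B})\Big|\le k^{-ck}
\end{equation}
for every $B$ that separates $\Xi$. A random set $B$, containing each index independently with probability $\beta$, separates $\Xi$ with probability $1-o(1)$.
\end{prop}
\begin{proof}
Partition $I$ into $L=20(r+1)^2$ blocks of size at most $k/(10(r+1))$, and put $\tau=\mu/(2L)$. In Steps 1 and 2, $B$ is any set of size at most $k/(50(r+1))$, and $H$ is any bounded function of $P_B$.

\emph{Step 1: one block.} Let $0<\sigma\le\tau$, let $c_1$ be the constant given by $\Inv(r)$ for $\sigma$, and put $\kappa=\min(\sigma,c_1/6)$. Decompose each $h_i$ in the block by Lemma~\ref{lem:decomp}, with $\eta=k^{-\sigma}$ and $K=k^\kappa$. This gives lists $\mathcal L_i$ that do not depend on $B$ or $H$. Let $I'$ be the part of the block outside $B$. For arbitrary bounded $g_i$, consider
\[
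\E\Big[H(P_B)\prod_{i\in I'}h_i(P_i)\prod_{i\notin B\cup I'}g_i(P_i)\Big],
\]
and expand the middle product into $3^{|I'|}$ terms.

Since $P_{I'}$ is uniform, a term with at least $\tau k$ factors $h_i^{\rm sml}$ contributes at most $3^kk^{-\kappa\tau k}$. For a term with at least $\tau k$ factors $h_i^{\rm unf}$, pin $B$ and the coordinates of $I'$ that carry the other two kinds of factor. The pinned instance has level $r$ and dimension at least $k/2$. Apply $\Inv(r)$ to the bounded functions $h_i^{\rm unf}/K$ and $g_i$. The pinned factors enter only through their $L^1$ norms, so the term contributes at most $3^kK^kk^{-c_1k/3}\le3^kk^{-\kappa k}$.

Discarding both kinds of term causes an error of at most $k^{-c_2(\sigma)k}$, where $c_2(\sigma)=\kappa\tau/2$. In the remaining terms, expand each $h_i^{\rm str}$ into phases and divide the other factors by $k^\sigma$. The middle product becomes a linear combination of products of bounded functions. In each product, all but $2\tau k$ factors have the form $\ep(\xi_i)$ with $\xi_i\in\mathcal L_i$. The moduli of the coefficients sum to at most $(3k^\sigma)^{|I'|}\le k^{\sigma k}$.

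\emph{Step 2: all blocks.} Choose positive $\sigma_L\ge\dots\ge\sigma_1$, in this order, with
\[
L\sigma_L\le\min\Big(\tau,\frac{\epsilon_0}3,\frac{\mu}{2C_1},\frac\beta{16}\Big),
\qquad
\sigma_1+\dots+\sigma_{l-1}\le\frac{c_2(\sigma_l)}2\quad(2\le l\le L).
\]
Apply Step 1 to blocks $1,\dots,L$ in turn, using $\sigma_l$ in block $l$. The coefficients from earlier blocks multiply the error at block $l$ by at most $k^{c_2(\sigma_l)k/2}$. So, for a constant $c_3>0$, the average $\E[H(P_B)\prod_{i\notin B}h_i(P_i)]$ is within $k^{-c_3k}$ of a linear combination of averages
\begin{equation}\label{eq:term}
\E\Big[H(P_B)\,\Phi(P_J)\prod_{i\notin B\cup J}\ep(\xi_i(P_i))\Big].
\end{equation}
Here $J\cap B=\emptyset$, $|J|\le\mu k$, the function $\Phi$ is bounded, and $\xi_i\in\mathcal L_i$. The moduli of the coefficients sum to at most $k^{L\sigma_Lk}$.

\emph{Step 3: the family $\Xi$.} Let $\Xi$ consist of $0$ and all $\mu k$-relations $R$ such that $i\notin E_R$ and $\xi_i^R\in\mathcal L_i$ for at least $n-k/2$ indices. Since $|\mathcal L_i|\le k^{\epsilon_0}$, Lemma~\ref{lem:list} applies to each entry $R_j$. Thus $|\Xi|\le1+\exp(rk^{1/3})\le e^{\sqrt k}$.

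If $R\ne R'$, then some $R_j-R_j'$ has a nonzero numerator of degree at most $n-k+2\mu k$. For small $\mu$, at least $k/2$ indices outside $E_R\cup E_{R'}$ therefore have $\xi_i^R\ne\xi_i^{R'}$. Chernoff's inequality and a union bound over pairs prove the claim about random $B$.

\emph{Step 4: removing the relations.} Let $B$ separate $\Xi$. Let $\Pi_R$ be the projection on functions of $P_B$ that acts as $g\mapsto\widehat g(\xi_i^R)\ep(\xi_i^R)$ in each coordinate $i\in B\setminus E_R$, and as the identity in the others. Put $h_B=\bigotimes_{i\in B}h_i$ and
\[
H=\frac1{1+|\Xi|}\Big(h_B-\sum_{R\in\Xi}\Pi_Rh_B\Big).
\]
Then $H$ is bounded, and the left side of \eqref{eq:expand} is $(1+|\Xi|)\,|\E[H\prod_{i\notin B}h_i]|$. For $R\in\Xi$ we have $(1+|\Xi|)\Pi_RH=-\sum_{R'\ne R}\Pi_R\Pi_{R'}h_B$. Separation and Weil's bound give
\begin{equation}\label{eq:cross}
\|\Pi_RH\|_\infty\le(r/\sqrt p)^{\beta k/4}.
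\end{equation}

Put $u=\lfloor\mu k/C_1\rfloor$, and suppose that an average \eqref{eq:term} has modulus at least $p^{-u}$. Lemma~\ref{lem:weyl}, applied with the set $B\cup J$, gives a $\mu k$-relation $R$. It also gives a set $J'\supseteq J$, disjoint from $B$ and of size at most $2\mu k$, such that $i\notin E_R$ and $\xi_i=\xi_i^R$ for all $i\notin B\cup J'$. In particular $R\in\Xi$. For some bounded $\Phi'$, the integrand of \eqref{eq:term} equals
\[
\Big[H(P_B)\prod_{i\in B\setminus E_R}\ep(-\xi_i^R(P_i))\Big]\cdot\Big[\Phi'(P_{J'})\,\ep(\Theta_R(P))\Big].
\]
Add $V_{J'}G_RQ$ to $P$, with $Q$ uniform of degree less than $|B|$. This shift has degree at most $k/2$, so it fixes the second bracket by Lemma~\ref{lem:invariant}. It vanishes on $B\cap E_R$ and is uniform on $B\setminus E_R$. Averaging over $Q$ shows that \eqref{eq:term} has modulus at most $\|\Pi_RH\|_\infty$.

By \eqref{eq:cross} and $p\ge k$, the left side of \eqref{eq:expand} is therefore at most
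\[
(1+e^{\sqrt k})\Big(k^{-c_3k}+k^{L\sigma_Lk}\max\big\{k^{-u},\,(r/\sqrt k)^{\beta k/4}\big\}\Big).
\]
By the choice of $\sigma_L$, this is at most $k^{-ck}$ for some $c>0$.
\end{proof}

\begin{cor}\label{cor:joint}
Assume $\Inv(r)$. For every sufficiently small $\mu>0$ there is $c>0$ such that the following holds in every instance of strict level $r$ with $k$ large. If bounded functions satisfy $|\Lambda(h)|\ge k^{-ck}$, then some $\mu k$-relation $R$ has $|\widehat{h_i}(\xi_i^R)|\ge k^{-\mu}$ for all but $\mu k$ indices $i\notin E_R$.
\end{cor}
\begin{proof}
Otherwise every $R\in\Xi$ has more than $\mu k$ indices with a smaller coefficient. With probability $1-o(1)$, a random $B$ separates $\Xi$ and contains at least $\beta\mu k/2$ of these indices for every $R\in\Xi$. Each term of the sum in \eqref{eq:expand} then has modulus at most $k^{-\beta\mu^2k/2}$. This contradicts the hypothesis when $c$ is small.
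\end{proof}

\subsection{The Inverse Theorem}
\begin{prop}\label{prop:inverse}
$\Inv(r)$ holds for every $r\ge0$.
\end{prop}
\begin{proof}
At level $0$ we have $n=k$ and $\Lambda(h)=\prod_i\widehat{h_i}(0)$, so $c=\sigma^2$ works. Assume $\Inv(r)$, and suppose that $\Inv(r+1)$ fails. Then there are a fixed $\sigma>0$ and a sequence of instances of level $r+1$, with $k\to\infty$, in which bounded functions satisfy $|\Lambda(h)|\ge k^{-o(k)}$ and
\begin{equation}\label{eq:bad}
\|h_i\|_{(r+1)}\le k^{-\sigma}
\end{equation}
for at least $\sigma k$ indices. All $o(\cdot)$ terms below refer to this sequence and are uniform in the indices, shifts and dilations that appear. Phases and relations still have degree bound $r$.

\emph{Step 1: differencing.} Remove a set $J$ of $\min(\lfloor k/2\rfloor,n-k)$ indices, chosen so that at least half of the indices in \eqref{eq:bad} remain. The remaining indices, with the same $k$, form an instance of strict level $r$. From now on $I$, $n$, the weights $\omega_i$ and all relations refer to this smaller instance.

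Let $k'=k-|J|\ge k/2$ and $\mathcal C=\{V_JQ:\deg Q<k'\}$. For uniform $v\in\mathcal C$, any $k'$ of the values $v_i=v(\gamma_i)$, $i\in I$, are independent and uniform. Cauchy--Schwarz along $\mathcal C$ removes the factors in $J$ and gives
\[
\E_{v\in\mathcal C}\,\E_P\prod_{i\in I}h_i(P_i+v_i)\overline{h_i(P_i)}\ge k^{-o(k)} .
\]
So the inner average has modulus at least $k^{-o(k)}$ for a $k^{-o(k)}$ fraction of $v$.

For $0\le j\le r$, let $\mathrm H(j)$ be the assertion that the following objects exist:
\begin{itemize}
\item sets $I^*\subseteq I$ and $\mathcal V\subseteq\mathcal C$, with $|I\setminus I^*|=o(k)$ and $|\mathcal V|\ge k^{-o(k)}|\mathcal C|$;
\item bounded functions $g_i,g_i'$ for $i\in I^*$, where $g_i$ is $h_i$ times $\ep$ of a polynomial of degree at most $r+1$;
\item for each $v\in\mathcal V$, an $o(k)$-relation $R^v$ with no poles in $I^*$ and with $R^v_l=0$ for $l>j$, such that
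\end{itemize}
\begin{equation}\label{eq:state}
\Big|\E_x\,g_i(x+v_i)\,\overline{g_i'(x)}\,\ep\big(-\xi_i^{R^v}(x)\big)\Big|\ge\eta=k^{-o(1)}\qquad(v\in\mathcal V,\ i\in I^*).
\end{equation}
Apply Corollary~\ref{cor:joint} to each $v$ found above, with $\mu\to0$ sufficiently slowly. There are only $2^n=k^{o(k)}$ possible exceptional sets, and we keep the most frequent one. This proves $\mathrm H(r)$ with $g_i=g_i'=h_i$.

We will twice use the following consequence of $k'$-wise independence. If $\delta\le1/2$ and the sets $S_i\subseteq\F_p$ have size at most $pk^{-\delta}$, then
\begin{equation}\label{eq:small}
\Pr_{v\in\mathcal C}\big(v_i\in S_i\text{ for at least }\delta k\text{ indices}\big)\le2^nk^{-\delta^2k}.
\end{equation}
If $\delta\to0$ sufficiently slowly, this is less than half the density of $\mathcal V$.

Steps 2--5 show that $\mathrm H(j)$ implies $\mathrm H(j-1)$ for $j\ge1$. In them we shrink $\mathcal V$ by factors $k^{o(k)}$ and delete $o(k)$ indices from $I^*$ without changing notation.

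\emph{Step 2: the leading coefficients have small doubling.} For $i\in I^*$, let
\[
y_i(v)=\big(v_i,\ \omega_iR_j^v(\gamma_i)\big)\in\F_p^2,\qquad \Gamma_i=\{y_i(v):v\in\mathcal V\}.
\]
Call a line \emph{vertical} if its first coordinate is constant. By \eqref{eq:state} and Lemma~\ref{lem:bessel}, a vertical line contains at most $k^{o(1)}$ points of $\Gamma_i$.

Let $\delta=o(1)$ be as in \eqref{eq:small}, and let $\Gamma\subseteq\Gamma_i$ have size at least $pk^{-\delta}$. For $y=(a,d)\in\Gamma$, choose a phase $\xi_y$ witnessing \eqref{eq:state}, and put $\phi_y(x)=g_i(x+a)\ep(-\xi_y(x))$. All $\phi_y$ correlate with $g_i'$, so Cauchy--Schwarz gives $\sum_{y,y'}|\langle\phi_y,\phi_{y'}\rangle|\ge\eta^2|\Gamma|^2$. Hence at least $\eta^2|\Gamma|^2/2$ pairs have $|\langle\phi_y,\phi_{y'}\rangle|\ge\eta^2/2$.

For such a pair, with $y'=(a',d')$, the function $g_i(x+a-a')\overline{g_i(x)}$ has correlation at least $\eta^2/2$ with a phase whose coefficient of $x^j$ is $d-d'$. By Lemma~\ref{lem:bessel}, these differences $y-y'$ take at most $8p\eta^{-4}$ values. So $\Gamma$ has at least $k^{-o(1)}|\Gamma|^3$ additive quadruples.

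Apply the Balog--Szemer\'edi--Gowers theorem repeatedly. It partitions $\Gamma_i$ into a remainder of size less than $pk^{-\delta}$ and at most $k^{o(1)}$ sets, each of size at least $pk^{-o(1)}$ and with doubling $k^{o(1)}$. By \eqref{eq:small}, for at least half of $\mathcal V$ the point $y_i(v)$ lies in the remainder for fewer than $\delta k$ indices. Among these $v$, keep the most frequent pattern of parts. We obtain $K=k^{o(1)}\ge2$ and sets $A_i$ such that $y_i(v)\in A_i$ for all $v\in\mathcal V$ and $i\in I^*$, each vertical line contains at most $K$ points of $A_i$, and
\[
p/K\le|A_i|\le Kp,\qquad |A_i+A_i|\le K|A_i|,\qquad |\mathcal V|\ge K^{-k}p^{k'} .
\]

\emph{Step 3: all sums of dilates are small.} For $q\in\F_p^*$, write $q\cdot A=\{qa:a\in A\}$ and put
\[
K_i(q)=\frac{|A_i+q\cdot A_i|}{|A_i|}\ge1,\qquad
\mathcal E(q)=\frac1k\sum_{i\in I^*}\log_kK_i(q),\qquad
\zeta=9(r+1)\log_kK=o(1).
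\]
The Pl\"unnecke--Ruzsa inequality gives $|A_i+A_i+q\cdot A_i|\le K^2K_i(q)|A_i|$. We record three facts.
\begin{itemize}
\item[(a)] For $q\ne-1$ we have $K_i(q+1)\le K^2K_i(q)$, and so $\mathcal E(q+1)\le\mathcal E(q)+\zeta$.
\item[(b)] A vertical line contains at most $K^3K_i(q)$ points of $A_i+q\cdot A_i$. Indeed, $A_i$ meets at least $|A_i|/K$ vertical lines, so $A_i+A_i+q\cdot A_i$ contains that many disjoint translates of these points.
\item[(c)] A point $y$ has at most $K^3p/K_i(q)$ representations $a+qa'$ with $a,a'\in A_i$. This is Ruzsa's triangle inequality for $A=A_i$, $A'=y-q\cdot A_i$ and $D=A\cap A'$, since $|D+A|$ and $|D+A'|$ are at most $K|A_i|$.
\end{itemize}
We claim that
\begin{equation}\label{eq:gap}
\mathcal E(q)\le\epsilon_0/8\quad\Longrightarrow\quad\mathcal E(q)\le\zeta .
\end{equation}
Assume the left side, and consider the map on $\mathcal V^2$ given by
\[
(v,v')\longmapsto(w,z)=\big(v+qv',\ R_j^v+qR_j^{v'}\big).
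\]
For $i\in I^*$, the point $(w(\gamma_i),\omega_iz(\gamma_i))$ lies in $A_i+q\cdot A_i$. At most $k/4$ indices have $K_i(q)>k^{\epsilon_0/2}$. By (b), once $w$ is fixed, $z(\gamma_i)$ lies in a fixed list of size at most $k^{\epsilon_0}$ for at least $n-k/2$ indices. The function $z$ satisfies the degree bounds of Lemma~\ref{lem:list}. So the image of the map has size at most $p^{k'}\exp(k^{1/3})$.

Let $T\subseteq I^*$ consist of the $\lfloor k/2\rfloor$ indices with the largest $K_i(q)$. Given $(w,z)$, fact (c) leaves at most $K^3p/K_i(q)$ choices for $v_i$, and $v$ determines $v'$. Each fiber therefore has size at most $p^{k'}\prod_{i\in T}K^3/K_i(q)$. Comparing with $|\mathcal V|^2\ge K^{-2k}p^{2k'}$ gives
\[
\prod_{i\in T}K_i(q)\le K^{7k/2}\exp(k^{1/3})\le K^{4k}.
\]
As $|I^*|\le(r+1)k$, this proves \eqref{eq:gap}.

Now $\mathcal E(1)\le\zeta$ and $2\zeta\le\epsilon_0/8$. By (a), \eqref{eq:gap} and induction on $q=1,\dots,p-1$, we have $\mathcal E(q)\le\zeta$ for every $q\in\F_p^*$.

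\emph{Step 4: the leading coefficients lie on lines.} By Markov's inequality, for all but $o(k)$ indices $i\in I^*$, at least half of the $q\in\F_p^*$ have $K_i(q)\le k^{o(1)}$. Fix such an $i$. By Cauchy--Schwarz, the equation
\[
a_1-a_2=q(a_3-a_4),\qquad a_1,\dots,a_4\in A_i,\quad q\in\F_p^*,
\]
has at least $p^4k^{-o(1)}$ solutions. At most $K^2p^3$ of them have $a_3=a_4$, which is negligible because $p\ge k$. So for some $a_3\ne a_4$, at least $p^2k^{-o(1)}$ pairs $(a_1,a_2)$ have difference parallel to $a_3-a_4$. Some line therefore contains at least $pk^{-o(1)}$ points of $A_i$. It is not vertical; let $\rho_i$ be its slope. Since $|A_i+A_i|\le K^2p$, the set $A_i$ meets at most $k^{o(1)}$ lines of this slope. Keeping the most frequent pattern of lines, we may assume that for each $i\in I^*$ all the points $y_i(v)$ lie on a single line of slope $\rho_i$.

\emph{Step 5: cancelling the leading coefficients.} This step follows \cite{zwk}. Fix $v^0\in\mathcal V$. For $v\in\mathcal V$ and $i\in I^*$, Step 4 gives $\omega_i(R_j^v-R_j^{v^0})(\gamma_i)=\rho_i(v_i-v_i^0)$. Define
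\[
S_l^v=\frac1{j+1}\binom{j+1}{l}\big(R_j^v-R_j^{v^0}\big)(v-v^0)^{j-l}\quad(1\le l\le j),\qquad S_l^v=0\quad(l>j).
\]
Since $\deg(v-v^0)<k$, this is an $o(k)$-relation with no poles in $I^*$. Put $\psi_i(x)=\rho_ix^{j+1}/(j+1)$. By the binomial theorem, $\xi_i^{S^v}(x)$ and $\psi_i(x+v_i-v_i^0)-\psi_i(x)$ differ by a constant. Make the replacements
\[
R^v\to R^v-R^{v^0}-S^v,\qquad
g_i(x)\to g_i(x)\,\ep\big(-\psi_i(x-v_i^0)\big),\qquad
g_i'(x)\to g_i'(x)\,\ep\big(\xi_i^{R^{v^0}}(x)-\psi_i(x)\big).
\]
They do not change the modulus in \eqref{eq:state}, and the $j$th entry of each new relation is zero. This proves $\mathrm H(j-1)$.

\emph{Step 6: the contradiction.} After $r$ rounds we reach $\mathrm H(0)$. By \eqref{eq:small}, for all but $o(k)$ indices $i\in I^*$, the set $\{v_i:v\in\mathcal V\}$ has size at least $pk^{-o(1)}$. For such $i$, \eqref{eq:state} and Parseval's identity give
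\[
k^{-o(1)}\le\E_a\Big|\E_x\,g_i(x+a)\overline{g_i'(x)}\Big|^2\le\|g_i\|_{(1)}^2\le\|h_i\|_{(r+1)}^2 .
\]
But at least $\sigma k/2$ indices of $I$ satisfy \eqref{eq:bad}. This contradiction proves $\Inv(r+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:equi}}
Take $r=\lceil8/\alpha\rceil$, so that the instance has strict level $r$. By Proposition~\ref{prop:inverse}, we may use Proposition~\ref{prop:expand}. Fix an admissible $\mu$, and let $c_0$ be the resulting constant. Choose $\epsilon_1>0$ so that $M\le k^{1/5}$ and $M^n\le k^{c_0k/2}$ for large $n$.

Let $f:\F_p\to[0,M]$ have mean $1$, and let $\xi$ be a nonzero phase. If $x$ has density $f$, then $\xi(x)$ takes each value with probability at most $rM/p$. An arc of $\mathbb R/\mathbb Z$ of radius $1/(8rM)$ contains at most $p/(2rM)$ multiples of $1/p$. It therefore contains $\xi(x)/p$ with probability at most $1/2$. Since $1-\cos2\pi y\ge8y^2$ for $|y|\le1/2$, we get
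\begin{equation}\label{eq:theta}
|\widehat f(\xi)|\le\theta:=1-\frac1{16r^2M^2}.
\end{equation}

For $J\subseteq I$, put $\Lambda_J=\E\prod_{i\in J}f_i(P_i)$, and let $\Lambda^*=\max_J\Lambda_J\ge1$. Fix a nonempty $J$. Apply Proposition~\ref{prop:expand} with $h_i=f_i/M$ for $i\in J$ and $h_i=1$ otherwise. A random $B$ meets $J$ with probability at least $\beta$, so we can choose a separating $B$ that meets $J$. Multiply \eqref{eq:expand} by $M^{|J|}$.

The term $R=0$ becomes $\Lambda_{J\setminus B}$. If $R\ne0$, then $B$ separates $R$ from $0$, so at least $\beta k/4$ indices of $B\setminus E_R$ have $\xi_i^R\ne0$. By \eqref{eq:theta}, which also applies to $f=1$, the term of $R$ has modulus at most $\theta^{\beta k/4}\Lambda_{J\setminus(B\setminus E_R)}$. Hence
\[
|\Lambda_J-\Lambda_{J\setminus B}|\le\Delta\Lambda^*,\qquad
\Delta:=e^{\sqrt k}\,\theta^{\beta k/4}+k^{-c_0k/2}.
\]
Repeat this with $J\setminus B$ in place of $J$. After at most $n$ steps we reach $\Lambda_\emptyset=1$, so $|\Lambda_J-1|\le n\Delta\Lambda^*$ for every $J$.

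Finally, $k/M^2\ge k^{3/5}$, so $2n\Delta\le\exp(-cn/M^2)$ for some $c=c(\alpha)>0$ and all large $n$. Choosing $J$ with $\Lambda_J=\Lambda^*$ gives $\Lambda^*\le2$. Choosing $J=I$ then gives $|\Lambda(f)-1|\le2n\Delta\le\exp(-cn/M^2)$. \hfill$\qed$

\section{Conclusion}\label{sec:conc}
When its threshold exceeds the number of colluding users by a fixed fraction of $N$, Shamir's scheme over any prime field tolerates $\Omega(\log N)$ bits of statistical leakage per share, and this order is optimal. In this range of thresholds, the scheme over $\F_p$ therefore tolerates a positive leakage rate against all channels exactly when $p$ is polynomially bounded in $N$.

Three questions remain open. The first is the value of the best leakage rate; our argument gives a small constant, and we have not made it explicit. The second concerns thresholds $t=o(N)$, where our number of differencing steps is no longer bounded. The third concerns characteristic $2$, the setting of \cite{gm}. There a mutual information bound alone does not suffice \cite{gw}, and one may ask which assumptions on the noise restore a positive leakage rate.

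\begin{thebibliography}{99}
\bibitem{shamir} A. Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol. 22, no. 11, 1979.
\bibitem{blakley} G. R. Blakley, ``Safeguarding cryptographic keys,'' in \emph{Proc. AFIPS National Computer Conference}, 1979.
\bibitem{gm} U. Gupta and H. Mahdavifar, ``Bounds on the statistical leakage-resilience of Shamir's secret sharing,'' arXiv:2405.04622, 2024.
\bibitem{wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, no. 8, 1975.
\bibitem{gw} V. Guruswami and M. Wootters, ``Repairing Reed--Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 9, 2017.
\bibitem{nguyen} H. H. Nguyen, ``Local leakage resilience of Shamir secret sharing: Below half threshold rate,'' arXiv:2610.17711, 2026.
\bibitem{zwk} C. Zhang, X. Wang, and X. Kong, ``Shamir's secret sharing is locally leakage resilient at any positive reconstruction rate,'' arXiv:2612.37095, 2026.
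\bibitem{btv} M. Bellare, S. Tessaro, and A. Vardy, ``Semantic security for the wiretap channel,'' in \emph{Proc. CRYPTO}, 2012.
\bibitem{ln} R. Lidl and H. Niederreiter, \emph{Finite Fields}, 2nd ed. Cambridge University Press, 1997.
\bibitem{gowers} W. T. Gowers, ``Decompositions, approximate structure, transference, and the Hahn--Banach theorem,'' \emph{Bull. London Math. Soc.}, vol. 42, 2010.
\bibitem{peluse} S. Peluse, ``On the polynomial Szemer\'edi theorem in finite fields,'' \emph{Duke Math. J.}, vol. 168, 2019.
\bibitem{tv} T. Tao and V. Vu, \emph{Additive Combinatorics}. Cambridge University Press, 2006, ch. 2.
\bibitem{ruzsa} I. Z. Ruzsa, ``An application of graph theory to additive number theory,'' \emph{Scientia, Ser. A}, vol. 3, 1989.
\bibitem{rbg} L. R\'onyai, L. Babai, and M. K. Ganapathy, ``On the number of zero-patterns of a sequence of polynomials,'' \emph{J. Amer. Math. Soc.}, vol. 14, 2001.
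\bibitem{bdir} F. Benhamouda, A. Degwekar, Y. Ishai, and T. Rabin, ``On the local leakage resilience of linear secret sharing schemes,'' \emph{J. Cryptology}, vol. 34, 2021.
\bibitem{kk} O. Klein and I. Komargodski, ``New bounds on the local leakage resilience of Shamir's secret sharing scheme,'' in \emph{Proc. CRYPTO}, 2023.
\bibitem{kasser} D. Kasser, ``An improvement upon the bounds for the local leakage resilience of Shamir's secret sharing scheme,'' in \emph{Proc. TCC}, 2024.
\bibitem{bcpzz} J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, and K. Z. Zheng, ``Algorithmic list decoding of Reed--Solomon codes up to capacity,'' arXiv:2609.08005, 2026.
\bibitem{jeronimo} F. G. Jeronimo, ``Algorithmic list decoding at capacity and optimal proximity gaps for Reed--Solomon codes,'' arXiv:2609.05870, 2026.
\bibitem{sw} Y. Sun and M. Wootters, ``Improved local leakage resilience of Shamir secret sharing and worst-case optimal polynomial intersection,'' arXiv:2610.12357, 2026.
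\bibitem{ns} J. B. Nielsen and M. Simkin, ``Lower bounds for leakage-resilient secret sharing,'' in \emph{Proc. EUROCRYPT}, 2020.
\bibitem{kopparty} S. Kopparty, ``List-decoding multiplicity codes,'' \emph{Theory of Computing}, vol. 11, 2015.
\end{thebibliography}
\end{document}
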